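# Budgeted Selection from Data Streams without Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to select $k$ items from a recurring data stream so as to maximize a submodular utility. Gomes & Krause (2010) obtain about half of the optimum while holding only $k$ items, provided that the utility is monotone. We remove this assumption and determine the cost of doing so. Suppose that enlarging a set can destroy at most a fraction $\nu$ of its value, so that $\nu=0$ is the monotone case and $\nu=1$ covers every nonnegative utility. Our algorithm, FilterGreedy, holds $k$ items, tolerates evaluation errors, and attains the asymptotically optimal ratio $1-1/e$ in $2^{O(\nu k)}k^{O(\log\log k)}$ passes, whatever the size of the data set. Conversely, passes times memory must be at least $2^{\Omega(\nu k)}/k^2$, even with unlimited computation. For general utilities, every fixed ratio above $1/2$ has a cost exponential in $k$. The cost can also be paid in memory: $p$ passes then give any ratio below $1-(1+1/p)^{-p}$, which is $5/9$ for $p=2$.

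## 1. Introduction

When a data set is too large for memory, a learner can summarize it by a few items chosen while the data go by. Gomes & Krause (2010) cast this task as submodular maximization with a hard limit of $k$ stored items. Their main result (Theorem 4) concerns a monotone utility $F\le B$ that can be evaluated to within $\varepsilon$. After $B/\eta$ passes, their algorithm StreamGreedy holds a set of value at least
$$\tfrac12\,\mathrm{OPT}-k(\varepsilon+\eta). \tag{1.1}$$

The monotone case is now well understood, and several passes raise the ratio to $1-1/e$. Many natural utilities, however, penalize redundancy and are not monotone. For these, the best published streaming ratio that we know of is $1/2-\delta$ (Alaluf et al., 2022). Offline algorithms with running time exponential in $k$ do better (Rubinstein & Zhao, 2022; Nematollahi et al., 2026). This leaves open what repeated passes are worth to an algorithm that has little memory but may compute freely.

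We answer this question in terms of the degree $\nu$ to which monotonicity fails. With $k$ stored items, $2^{\Theta(\nu k)}$ passes are necessary and sufficient for the ratio $1-1/e$, once $\nu k$ is slightly more than logarithmic. For general utilities, the constant $1/2$ in (1.1) is exactly the point beyond which exponential resources are needed. We also beat $1/2$ in two passes while storing a number of items independent of the size of the data set.

## 2. Problem statement

Let $\mathcal V$ be a set of $n$ items with distinct $O(\log n)$-bit identifiers. We write $A+x$ for $A\cup\{x\}$. The utility $F:2^{\mathcal V}\to\mathbb R_{\ge0}$ is *submodular*: the gain $F(A+x)-F(A)$ does not increase as $A\not\ni x$ grows. Put $\mathrm{OPT}=\max_{|A|\le k}F(A)$.

We say that $F$ has *defect at most* $\nu\in[0,1]$ if
$$F(A')\ge(1-\nu)F(A)\qquad\text{whenever }A\subseteq A'.$$
Equivalently, its monotonicity ratio (Mualem & Feldman, 2022) is at least $1-\nu$. Our algorithms are given $\nu$, and the choice $\nu=1$ is always valid.

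We use the stream model of Gomes & Krause. At time $t$ a block $\mathcal B_t\subseteq\mathcal V$ is available, and any $\rho$ consecutive blocks cover $\mathcal V$. We call $\rho$ consecutive steps a *pass*. The stream is fixed in advance, but items may repeat and the order may differ between passes.

A *budgeted* algorithm holds a set $\mathcal A_t\subseteq\mathcal A_{t-1}\cup\mathcal B_t$ with $|\mathcal A_t|\le k$. On items that are held or available, it can evaluate a fixed function $\widehat F$ satisfying $|\widehat F(A)-F(A)|\le\varepsilon$ for $|A|\le k$. It may also keep numbers and identifiers, which we count separately. Knowing an item's identifier does not permit evaluating $\widehat F$ on that item.

## 3. Examples of non-monotone budgeted learning

**Active sets by mutual information.** In a Gaussian process, the mutual information between the selected and unselected variables is nonnegative and submodular (Krause et al., 2008). It vanishes when everything is selected, so only the bound $\nu=1$ is available.

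**Exemplars with a redundancy penalty.** Given symmetric similarities $w_{xy}\ge0$, let
$$F_\lambda(A)=\sum_{x\in\mathcal V,\,y\in A}w_{xy}-\lambda\sum_{x,y\in A}w_{xy}.$$
For $\lambda\in[1/2,1]$ this function is nonnegative and submodular, with defect at most $2\lambda-1$ (Mualem & Feldman, 2022). Indeed, $F_{1/2}$ is monotone and $(2-2\lambda)F_{1/2}\le F_\lambda\le F_{1/2}$. Varying the penalty therefore sweeps out the whole range of $\nu$.

## 4. FilterGreedy for budgeted selection from data streams

Let $O$ be an optimal set and $S$ the current selection. Greedy arguments use monotonicity to assert that $F(O\cup S)\ge F(O)$. Rejecting items at random nearly restores this inequality, but it also rejects items of $O$.

Our starting point is that every item of $O$ already in $S$ creates slack in the greedy analysis. The acceptance rate may therefore grow in proportion to $|S\cap O|$, and it can reach $1$ after $O(\nu k)$ such items. Only that many coin flips have to be lucky. Since $|S\cap O|$ is unknown, we guess the moments at which it doubles.

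**The filter.** Let $L\ge0$ be the least integer with $2^L\ge6\nu k$, and put
$$K=2^L,\qquad \Lambda=4^Kk^{L+1}.$$
Then $K\le\max\{1,12\nu k\}$ and $\Lambda\le2^{O(\nu k)}k^{O(\log\log k)}$ (Appendix II). For a parameter $\gamma\in(0,1]$, define the rates
$$q_0=\gamma/K,\qquad q_\ell=2^{\ell-1}/K\quad(1\le\ell\le L+1).$$
The filter draws $\theta_0,\dots,\theta_L$ independently and uniformly from $\{1,\dots,k\}$. When it has accepted $i$ items, it accepts the next proposed item with probability $q_\ell$, where $\ell=|\{j:\theta_j\le i\}|$.

A *proposer* is a deterministic procedure that, given the filter's answers so far, either halts or proposes an item it has not proposed before. It must halt once $k$ items have been accepted.

**Lemma 1.** *Let $F$ be nonnegative and submodular with defect at most $\nu$. Fix $O\subseteq\mathcal V$ and a proposer. With probability at least $\gamma/\Lambda$, all of the following hold:*

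1. *No item of $O$ is rejected.*
2. *At most $4kK/\gamma$ items are proposed.*
3. *At all times, the set $S$ of accepted items satisfies*
$$F(O\cup S)\ge\Big(1-\frac{\max\{\gamma,|S\cap O|\}}{3k}\Big)F(O).$$

**Holding $k$ items.** Algorithm 1 uses the greedy rule as the proposer. It repeats the trial until the failure probability is at most a given $\beta\in(0,1/2]$.

**Algorithm 1** FilterGreedy

```
repeat R = ⌈3Λ ln(1/β)⌉ times
    S ← ∅;  X ← ∅;  start a fresh filter with γ = 1/3
    while |S| < k and |S| + |X| < 12kK do
        in one pass, find x ∉ S ∪ X maximizing F̂(S + x)   (ties by identifier)
        if there is no such x, or F̂(S + x) ≤ F̂(S), leave the while loop
        if the filter accepts x then S ← S + x
        else X ← X + x                         (keep only the identifier)
    end while
    if F̂(S) is the largest so far, record it and the identifiers of S
end repeat
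in one more pass, load the recorded set, and hold it from then on
```

**Using few passes.** Fix $p\ge1$ and $\delta\in(0,1)$, and put $r=p/(p+1)$ and $\gamma=\delta/2$. A *run with guess* $v>0$ starts from $S=\emptyset$ and has its own filter. During pass $j$ it proposes an arriving item $x$, not proposed before, if
$$\widehat F(S+x)-\widehat F(S)\ge\tau_j:=r^jv/k.$$
It stops after $k$ acceptances or $\lfloor4kK/\gamma\rfloor$ proposals. These thresholds are due to Norouzi-Fard et al. (2018).

The algorithm FilterThreshold maintains its guesses in the manner of Badanidiyuru et al. (2014). Let $\mu$ be the maximum of $0$ and the gains $\widehat F(\{x\})-\widehat F(\emptyset)$ seen so far, updated before the runs process $x$. For each integer power $v$ of $1+\gamma$ in $[\mu/2,3k\mu]$, it keeps $\lceil(\Lambda/\gamma)\ln(1/\beta)\rceil$ independent runs. Runs are started when their guess enters this interval and deleted when it leaves. After $p$ passes, the algorithm returns the set with the largest $\widehat F$ among $\emptyset$, the best singleton, and the sets of the runs.

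## 5. Theoretical analysis

All proofs are in Appendix I.

**General submodular objectives.** Our main guarantee is the following.

**Theorem 2.** *Let $F$ be nonnegative and submodular with defect at most $\nu$. FilterGreedy holds at most $k$ items and $O(k+\nu k^2)$ identifiers. Let*
$$T=\rho\,(12kKR+1)\le\rho\cdot2^{O(\nu k)}k^{O(\log\log k)}\log(1/\beta).$$
*With probability at least $1-\beta$, for all $t\ge T$,*
$$F(\mathcal A_t)\ge\Big(1-\frac1e\Big)\big(\mathrm{OPT}-(2k+1)\varepsilon\big).$$
*If $\nu=0$, a single trial that accepts every proposal gives $(1-1/e)(\mathrm{OPT}-2k\varepsilon)$ deterministically, with $T=k\rho$.*

The last sentence is the classical greedy bound with errors. We include it to show that Theorem 2 subsumes the guarantee (1.1), which is positive only when $B/\eta>2k$. The new content is the case $\nu>0$.

No constant larger than $1-1/e$ is possible for all $k$. Even for monotone utilities, beating $1-(1-1/k)^k$ by a constant requires passes times memory $\Omega(n/k^2)$ (McGregor & Vu, 2019; see also Feldman et al., 2021, Section 5.3).

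**Few passes.** Write $\alpha_p=1-(1+1/p)^{-p}$.

**Theorem 3.** *Let $F$ be nonnegative and submodular with defect at most $\nu$. FilterThreshold makes $p$ passes. It stores $O(\Lambda k\delta^{-2}\log(2k)\log(1/\beta))$ items and $O(K/\delta)$ times as many identifiers. With probability at least $1-\beta$, it returns a set $A$ with $|A|\le k$ and*
$$F(A)\ge(\alpha_p-\delta)\,\mathrm{OPT}-2(k+1)\varepsilon.$$

Thus the trade-off between passes and ratio that Norouzi-Fard et al. proved for monotone utilities holds for all nonnegative ones, given memory exponential in $k$.

**The exponential cost is necessary.** For the lower bound we give the algorithm more power. The utility is defined on a universe $\mathcal U$ and is known exactly in advance, and only the data set $\mathcal V\subseteq\mathcal U$ is unknown. Computation is free. The algorithm makes $p\ge1$ passes with $s\ge1$ bits of memory, and a stored item costs only the bits of its name. It *achieves ratio $\alpha$* if, on every stream of at most $n$ items, with probability at least $2/3$ it returns $A\subseteq\mathcal V$ with $|A|\le k$ and $F(A)\ge\alpha\,\mathrm{OPT}$.

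**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold for all $k\ge 1$ and $n\ge2k$, with universes of size at most $nk$.*

*(a) For every $\delta\in(0,1/4]$, there is a nonnegative submodular $F$ for which achieving ratio $1/2+\delta$ requires*
$$ps=\Omega\big(\min\{n,e^{c\delta^4k}\}/k^2\big).$$

*(b) For every $\nu\in(0,1]$, there is a nonnegative submodular $F$ with defect at most $\nu$ for which achieving ratio $1-1/e-\nu/200$ requires*
$$ps=\Omega\big(\min\{n,e^{c\nu k}\}/k^2\big).$$

Combining Theorem 2 with Theorem 4 at $n=2^k$ gives the pass complexity. Here we take $\varepsilon=0$ and count a stored function value as $\mathrm{poly}(k,\log n)$ bits.

**Corollary 5.** *Consider algorithms that hold $k$ items and $\mathrm{poly}(k,\log n)$ further bits. If $\nu k\ge\log k\log\log k$, then as $k\to\infty$ the optimal worst-case number of passes for ratio $1-1/e$ is $2^{\Theta(\nu k)}$. For general nonnegative submodular utilities, it is $2^{\Theta(k)}$ for every fixed ratio in $(1/2,1-1/e]$.*

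The ratios in Theorem 4 cannot be lowered much. In (a), the ratio $1/2-\delta$ needs only one pass and memory nearly linear in $k$ (Alaluf et al., 2022). In (b), the gap has the right order in $\nu$, since plain greedy attains $(1-\nu)(1-1/e)$ in $k$ passes (Mualem & Feldman, 2022).

## 6. Related Work

For monotone utilities, Badanidiyuru et al. (2014) obtain $1/2-\delta$ in one pass, which is optimal (Feldman et al., 2023). Norouzi-Fard et al. (2018) obtain $\alpha_p-\delta$ in $p$ passes. Hajiaghayi et al. (2026) show that $\Theta(1/\delta)$ passes are necessary and sufficient for $1-1/e-\delta$ with small memory and polynomially many queries. We do not improve these monotone bounds.

Without monotonicity, Alaluf et al. (2022) reach $1/2-\delta$ in one pass by searching exhaustively among the stored items. With polynomially many queries, the one-pass optimum is $4/9$ (Hajiaghayi et al., 2026). Theorems 2 and 3 exceed both ratios, and Theorem 4 shows that the additional resources are unavoidable.

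The closest work is on fixed-parameter algorithms. Rubinstein & Zhao (2022) obtain $0.539$ offline in time $2^{\tilde O(k)}n$. Nematollahi et al. (2026) obtain $1-1/e-\delta$, even for matroids, in time $2^{\tilde O(k/\mathrm{poly}(\delta))}n$. It was therefore known that exponential offline effort can compensate for non-monotonicity. In contrast, Theorem 2 holds only $k$ items, allows evaluation errors, has no $\delta$ in the ratio or the exponent, and has an exponent of the optimal order $\nu k$. Theorem 3 needs only a constant number of passes.

Rubinstein & Zhao also prove that beating $1/2$ in a single random-order pass requires storing $\Omega(n/k^2)$ items when $n=2^{o(k)}$. Theorem 4(a) is a counterpart for any number of passes in adversarial order, and the idea of hiding the optimum behind a directed cut should be credited to them. The coverage function in part (b), and the use of multi-party disjointness, follow McGregor & Vu (2019).

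That a sparse random set does little harm to $O$ goes back to Feige et al. (2011) and Buchbinder et al. (2014). Feldman et al. (2018) use this fact to subsample streams, and Rubinstein & Zhao apply it to the most harmful subset of a sample. Lemma 1 adds a rate that tracks the hidden quantity $|S\cap O|$. The greedy recurrence that we modify is that of Nemhauser et al. (1978).

## 7. Conclusions

A budget of $k$ items suffices for the ratio $1-1/e$ with every nonnegative submodular utility, and the number of passes needed is exponential in $\nu k$. The results are theoretical, and we have not optimized the constants. It remains open whether the factor $k^{O(\log\log k)}$ can be made polynomial, and whether a deterministic algorithm can achieve the exponent $O(\nu k)$.

## Appendix I: Proofs

*Proof of Lemma 1.* We analyze an ideal filter that knows $O$, and then compare it with the real one.

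**Step 1: a linear bound on the harm.** For $P\subseteq\mathcal V\setminus O$, let
$$D(P)=\max_{W\subseteq P}\,[F(O)-F(O\cup W)].$$
Then $D$ is nondecreasing, $D(\emptyset)=0$, and $D\le\nu F(O)$. If $W_1,W_2$ attain $D(P_1),D(P_2)$, submodularity applied to $O\cup W_1$ and $O\cup W_2$ gives
$$D(P_1)+D(P_2)\le D(P_1\cup P_2)+D(P_1\cap P_2).$$
So $D$ is supermodular.

Let $x_1,x_2,\dots$ be the proposals, $P_i=\{x_1,\dots,x_i\}\setminus O$, and $w_i=D(P_i)-D(P_{i-1})$. The weights $w_i$ are nonnegative, vanish for $x_i\in O$, and sum to at most $\nu F(O)$. Each is determined before the filter answers $x_i$. For any set $S$ of proposed items, supermodularity gives
$$F(O)-F(O\cup S)\le D(S\setminus O)=\sum_{i:\,x_i\in S}\big[D(S\cap P_i)-D(S\cap P_{i-1})\big]\le\sum_{i:\,x_i\in S}w_i. \tag{A.1}$$

**Step 2: the ideal filter.** Let $J_i$ be the number of items of $O$ accepted before $x_i$ is proposed. Put $\pi_i=q_\ell$, where $\ell=|\{0\le j\le L:2^j\le J_i\}|$. Then
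$$q_0\le\pi_i\le\max\{\gamma,J_i\}/K.$$
The ideal filter accepts $x_i$ surely if $x_i\in O$, and with probability $\pi_i$ otherwise. It always satisfies property 1.

Each proposal is accepted with conditional probability at least $q_0$, and at most $k$ are accepted. The expected number of proposals is therefore at most $k/q_0=kK/\gamma$. By Markov's inequality, property 2 fails with probability at most $1/4$.

Let $\Xi=\sum_{i:\,x_i\text{ accepted}}w_i/\pi_i$. Conditioning on the past at each proposal gives $\mathbb E\,\Xi=\mathbb E\sum_iw_i\le\nu F(O)$. Hence $\Xi\le2\nu F(O)$ with probability at least $1/2$. On this event, let $S$ be the accepted set at any time, and let $J=|S\cap O|$. Every $x_i\in S$ has $J_i\le J$. Since $K\ge6\nu k$,
$$\sum_{i:\,x_i\in S}w_i\le\frac{\max\{\gamma,J\}}K\,\Xi\le\frac{\max\{\gamma,J\}}{3k}F(O).$$
By (A.1), property 3 holds. The ideal filter thus satisfies all three properties with probability at least $1/4$.

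**Step 3: the real filter.** Fix a complete sequence $\omega$ of answers that has positive ideal probability. It determines all proposals, and hence whether the three properties hold. Let $\theta_j(\omega)$ be the number of accepted items just after the $2^j$-th acceptance of an item of $O$, or $k$ if there is no such acceptance.

With probability $k^{-(L+1)}$, the real filter draws $\theta_j=\theta_j(\omega)$ for every $j$. Fewer than $k$ items have been accepted whenever a proposal is made, so along $\omega$ the real filter then uses exactly the rates $\pi_i$. Consequently,
$$\Pr_{\rm real}[\omega]\ge k^{-(L+1)}\,\Pr_{\rm ideal}[\omega]\prod_{i:\,x_i\in O}\pi_i.$$

In the product, $J_i$ takes each value at most once. The value $0$ contributes $\gamma/K$. For $0\le j<L$, each of the $2^j$ values in $[2^j,2^{j+1})$ contributes $2^{j-L}$. Larger values contribute $1$. Since $\sum_{j<L}2^j(L-j)=2K-L-2$, the product is at least
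$$\frac\gamma K\,2^{-2K+L+2}=4\gamma\,4^{-K}.$$
Summing over the sequences $\omega$ that satisfy the three properties gives probability at least $\gamma/\Lambda$. □

*Proof of Theorem 2.* The resource bounds are checked in Appendix II. Let $O$ be optimal, and put $\kappa=k+1/2$ and $M=\mathrm{OPT}-2\kappa\varepsilon$. Since $F\ge0$, we may assume $M>0$.

A trial without the cap of $12kK$ proposals is a proposer. Suppose that the event of Lemma 1 holds with $\gamma=1/3$. By property 2, the cap does not change the outcome of the trial.

Let $S_i$ be the set after $i$ acceptances. If the trial ends early, repeat its last set so that $S_0,\dots,S_k$ are all defined. No item of $O$ ever enters $X$, so for $i<k$,
$$\widehat F(S_{i+1})\ge\widehat F(S_i)\quad\text{and}\quad\widehat F(S_{i+1})\ge\widehat F(S_i+o)\ \text{ for all }o\in O\setminus S_i. \tag{A.2}$$

Define $v_i=M\big(1-(1-1/\kappa)^i\big)$. We claim that, for $i<k$,
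$$F(S_i)\ge v_i\quad\Longrightarrow\quad\widehat F(S_{i+1})-\varepsilon\ge v_{i+1}. \tag{A.3}$$

Let $J=|S_i\cap O|\le k-1$ and $\Gamma=\mathrm{OPT}-v_i$. Since $(1-1/\kappa)^i\ge1/e$ for $i\le k-1$, we have $\Gamma\ge M/e+2\kappa\varepsilon\ge\mathrm{OPT}/e$. Moreover,
$$\frac{\max\{1/3,J\}}{3k}\le\frac{J+1/2}{e\kappa}.$$
For $J=0$ this says $e(2k+1)\le9k$. For $J\ge1$ it follows from $J/k\le(J+1/2)/\kappa$. Property 3 now gives
$$F(O\cup S_i)-v_i\ge\Gamma-\frac{J+1/2}{\kappa}\,\Gamma=\frac{k-J}\kappa\,\Gamma. \tag{A.4}$$

Let $u$ be the largest of $F(S_i)$ and the values $F(S_i+o)$ for $o\in O\setminus S_i$. There are at most $k-J$ such items, so submodularity gives
$$F(O\cup S_i)\le F(S_i)+(k-J)\big(u-F(S_i)\big)\le v_i+(k-J)(u-v_i).$$
The second inequality uses $k-J\ge1$ and $F(S_i)\ge v_i$. Together with (A.4), this yields
$$u\ge v_i+\frac\Gamma\kappa=v_i+\frac{M-v_i}\kappa+2\varepsilon=v_{i+1}+2\varepsilon.$$
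By (A.2), $\widehat F(S_{i+1})\ge u-\varepsilon$, which proves (A.3).

We have $F(S_0)\ge0=v_0$, and the conclusion of (A.3) implies $F(S_{i+1})\ge v_{i+1}$. By induction, $\widehat F(S_k)-\varepsilon\ge v_k$. With $z=1/(2k)$,
$$(1-1/\kappa)^k=\Big(\frac{1-z}{1+z}\Big)^k\le e^{-2zk}=\frac1e,$$
so $v_k\ge(1-1/e)M$.

The trials are independent, and each satisfies the event of Lemma 1 with probability at least $1/(3\Lambda)$. With probability at least $1-\beta$, some trial does. The recorded set $A$ then satisfies
$$F(A)\ge\widehat F(A)-\varepsilon\ge\widehat F(S_k)-\varepsilon\ge(1-1/e)M.$$

For $\nu=0$, accept every proposal and take $\kappa=k$. Then (A.2) still holds, (A.4) follows from monotonicity, and $(1-1/k)^k\le1/e$. The same induction applies, and the set is in memory after $k$ passes. □

*Proof of Theorem 3.* The memory bound is checked in Appendix II. Put $\Phi=\widehat F+\varepsilon$, so that $F\le\Phi\le F+2\varepsilon$ on feasible sets. Let $O$ be optimal and $M=(1-\gamma)\mathrm{OPT}-2k\varepsilon$. If $M\le0$, the claimed bound is nonpositive, so assume $M>0$. Note that $\alpha_p=1-r^p<2/3$.

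**Step 1: the end of a pass.** Consider a run with guess $0<v\le M$, present from the start of the stream, for which the event of Lemma 1 holds. As before, the cap on proposals has no effect.

Suppose that pass $j$ ends with $|S|<k$, and let $J=|S\cap O|$. Each $o\in O\setminus S$ arrived during this pass and was never proposed. By submodularity, its true gain with respect to $S$ is at most $\tau_j+2\varepsilon$. Property 3 gives
$$\begin{aligned}
F(S)&\ge\Big(1-\frac{\gamma+J}{3k}\Big)\mathrm{OPT}-(k-J)(\tau_j+2\varepsilon)\\
&\ge\Big(1-\frac Jk\Big)(M-k\tau_j)+\frac Jk\cdot\frac23M\ \ge\ (1-r^j)v.
\end{aligned}\tag{A.5}$$

**Step 2: the value of the run.** Define
$$\ell_j(z)=1-r^j+r^j(z-j/p).$$
We show that $\Phi(S)\ge v\,\ell_j(|S|/k)$ throughout pass $j$, up to the moment the run stops. It holds initially because $\ell_1(0)=0$. An acceptance raises the right side by $\tau_j$ and the left side by at least $\tau_j$. Between passes, the inequality is preserved by (A.5) and the identity
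$$\ell_{j+1}(z)=r\,\ell_j(z)+(1-r)(1-r^j).$$

If $S$ reaches size $k$ in pass $j$, then $\Phi(S)\ge v(1-jr^j/p)\ge\alpha_pv$, because $jr^j$ is nondecreasing over the integers $1\le j\le p$. Otherwise, (A.5) with $j=p$ gives the same bound.

**Step 3: the guess.** Let $\mu^*$ be the final value of $\mu$, which is reached in the first pass. Submodularity gives $\mathrm{OPT}\le F(\emptyset)+k(\mu^*+2\varepsilon)$, so $M\le F(\emptyset)+k\mu^*$. There are three cases.

- If $M>3k\mu^*$, then $\Phi(\emptyset)\ge2M/3\ge\alpha_pM$.
- If $M\le\mu^*$, the best singleton has $\Phi\ge M$.
- Otherwise, some power $v$ of $1+\gamma$ lies in $(M/(1+\gamma),M]\subseteq[\mu^*/2,3k\mu^*]$. Its runs are never deleted. Before they start, every observed singleton gain is below $v/(3k)<\tau_1$, so they behave as if present from the beginning. With probability at least $1-\beta$, one of them satisfies the event of Lemma 1 and has $\Phi(S)\ge\alpha_pv$.

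Thus, with probability at least $1-\beta$, the returned set satisfies
$$F(A)\ge\frac{\alpha_pM}{1+\gamma}-2\varepsilon\ge(\alpha_p-2\gamma)\mathrm{OPT}-2(k+1)\varepsilon.\qquad\square$$

*Proof of Theorem 4.* We use the following result of Gronemeier (2009) and Jayram (2009). Suppose $m\ge2$ players hold sets $D_1,\dots,D_m\subseteq[N]$. The sets are promised either to be pairwise disjoint, or to have one element common to all and be otherwise pairwise disjoint. Any randomized blackboard protocol that distinguishes the two cases with error at most $1/3$ communicates $\Omega(N/m)$ bits.

**Step 1: the cut function.** The parameters are integers $b\ge2$ and $d\ge1$ and a real $\sigma>0$, chosen below. Put
$$h=bd,\qquad m=k-h,\qquad N=\min\{n-k,\lfloor e^{2\sigma^2d}/3\rfloor\}.$$
Our aim is to prove
$$ps=\Omega\big(\min\{n,e^{2\sigma^2d}\}/k^2\big). \tag{A.6}$$
This is trivial if $N=0$, so assume $N\ge1$.

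The universe is the disjoint union of $H=[d]\times[b]$ and $[N]\times[m]$. Write its subsets as $Z\cup Y$, with $Z\subseteq H$ and $Y\subseteq[N]\times[m]$. Assign to each $a\in[N]$ a set $H_a\subseteq H$ containing exactly one element of each row $\{j\}\times[b]$. For $u\in H$, let $y_u=|\{(a,i)\in Y:u\in H_a\}|$. Define
$$C(Z\cup Y)=\frac{|Z|}h+C'(Z\cup Y),\qquad C'(Z\cup Y)=\frac1d\sum_{u\in H\setminus Z}\min\{1,y_u/m\}.$$

Each term of $C'$ has the form $\mathbf 1[u\notin Z]\,\psi(Y)$, where $\psi$ is nonnegative, monotone and submodular. In such a term, the gain of $u$ is $-\psi(Y)$. The gain of an item $(a,i)$ is $\mathbf 1[u\notin Z]$ times its gain under $\psi$. All other gains are zero. These gains do not increase as the set grows, so $C$ is nonnegative and submodular.

**Step 2: choosing the sets $H_a$.** We claim that they can be chosen so that, for all $Z\subseteq H$ and all $I\subseteq[N]$ with $|I|\le k$,
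$$\sum_{a\in I}|H_a\setminus Z|\le kd\,(1-|Z|/h+\sigma). \tag{A.7}$$
Choose the element of each $H_a$ in each row independently and uniformly. The left side is then a sum of at most $kd$ independent indicators, with total mean $|I|d(1-|Z|/h)$. By Hoeffding's inequality, (A.7) fails with probability at most $e^{-2\sigma^2kd}$. There are at most $2^hN^k\le(2N)^k$ pairs $(Z,I)$ with $I\neq\emptyset$, and $2N<e^{2\sigma^2d}$. A union bound proves the claim. Fix such a choice, which does not depend on the players' inputs.

**Step 3: the reduction.** Player $i$ supplies the items $(a,i)$ with $a\in D_i$, and player 1 also supplies $H$. The data set has at most $h+m+N\le n$ items.

If the sets share an element $a$, then $A^*=(H\setminus H_a)\cup(\{a\}\times[m])$ is feasible, and
$$C(A^*)=2-1/b. \tag{A.8}$$
If they are disjoint, the items of $Y$ in any feasible set $Z\cup Y$ have distinct first coordinates. Since $\sum_{u\notin Z}y_u=\sum_{(a,i)\in Y}|H_a\setminus Z|$, inequality (A.7) gives
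$$C(Z\cup Y)\le\frac{|Z|}h+\frac km\Big(1-\frac{|Z|}h+\sigma\Big)\le\frac km(1+\sigma). \tag{A.9}$$

Suppose that, for a utility $F$ on this universe, $\alpha F(A^*)$ exceeds an upper bound on all feasible values in the disjoint case. Then the value of the output of an algorithm with ratio $\alpha$ decides the promise problem with error at most $1/3$. The players can simulate the algorithm by posting its memory at most $pm$ times. Hence $pms=\Omega(N/m)$, which gives (A.6). It remains to exhibit such a gap in each part.

**Step 4: part (a).** The claim is trivial if $\delta^2k<3$. Otherwise take $F=C$ and
$$b=\lceil1/\delta\rceil,\qquad\sigma=\delta/2,\qquad d=\lfloor\delta k/(2b)\rfloor.$$
Since $b\le5/(4\delta)$, we have $d\ge\max\{1,\delta^2k/5\}$. Also $m\ge(1-\delta/2)k\ge2$. The ratio of (A.9) to (A.8) is at most
$$\frac{1+\delta/2}{2(1-\delta/2)^2}<\frac{1+\delta/2}{2(1-\delta)}\le\frac12+\delta,$$
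where the last step uses $\delta\le1/4$. So (A.6) holds, with $2\sigma^2d\ge\delta^4k/10$.

**Step 5: part (b).** The claim is trivial if $\nu k<4000$. Otherwise take
$$b=10,\qquad\sigma=1/20,\qquad d=\lfloor\nu k/4000\rfloor,\qquad\lambda=\nu/20.$$
Let $Y_a=\{i:(a,i)\in Y\}$, and define
$$Q(Z\cup Y)=1-\prod_{a\in[N]}\Big(1-\frac{|Y_a|}m\Big),\qquad F=Q+\lambda C.$$
The value $Q$ is the probability that $Y$ meets the graph of a uniformly random map $[N]\to[m]$. So $Q$ is monotone and submodular, and $F$ is nonnegative and submodular.

To bound the defect, note that $\sum_{u\in H}y_u=d|Y|$, so $C'\le b\min\{1,|Y|/m\}$. Also
$$Q\ge1-e^{-|Y|/m}\ge\tfrac12\min\{1,|Y|/m\}.$$
Thus $\lambda C'\le2b\lambda Q\le\nu F$. The function $F-\lambda C'$ is monotone, so for $A\subseteq A'$,
$$F(A')\ge F(A)-\lambda C'(A)\ge(1-\nu)F(A).$$

In the intersecting case, $F(A^*)=1+1.9\lambda$. For the disjoint case, note that $10\le h\le\lambda k/20$ and $m\ge399k/400$. Every feasible set then has
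$$Q\le1-\Big(1-\frac1m\Big)^{(m-1)+(h+1)}\le1-\frac1e+\frac{h+1}{em}\le1-\frac1e+0.03\lambda,$$
and $C\le1.06$ by (A.9). Hence $F\le1-1/e+1.09\lambda$ on feasible sets. On the other hand, $\nu/200=\lambda/10$ and $\lambda\le1/20$, so
$$\Big(1-\frac1e-\frac\lambda{10}\Big)(1+1.9\lambda)\ge1-\frac1e+1.2\lambda-0.1095\lambda>1-\frac1e+1.09\lambda.$$
So (A.6) holds, with $2\sigma^2d=d/200\ge\nu k/(1.6\cdot10^6)$. □

## Appendix II: Implementation Details

**FilterGreedy.** During a pass of a trial, $|S|\le k-1$. The algorithm holds $S$ and the best candidate so far, which makes at most $k$ items, and it evaluates $\widehat F$ only on sets of size at most $k$. It also keeps at most $12kK+k$ identifiers, the numbers $\theta_j$, a constant number of function values, and counters. Every iteration of the inner loop uses one pass, and either increases $|S|+|X|$ or ends the trial. A trial therefore takes at most $12kK$ passes.

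**FilterThreshold.** At most $1+\log_{1+\gamma}(6k)=O(\delta^{-1}\log(2k))$ guesses are active at once. Each has $O(\Lambda\delta^{-1}\log(1/\beta))$ runs. A run stores at most $k$ items and $4kK/\gamma$ identifiers.

**The size of $\Lambda$.** Take logarithms to base two and let $k\ge4$. If $K\le\log^2k$, then $L\le2\log\log k$. Otherwise $L\log k\le\sqrt K\log K\le2K$. In both cases
$$\Lambda\le16^K\,k^{1+2\log\log k}=2^{O(\nu k)}k^{O(\log\log k)}.$$
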